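# Multivariate expectiles at a single level: characterization, convergence, and backtesting

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A geometric expectile of a random vector is indexed by an asymmetry level, a direction and a scale matrix. Known characterizations of distributions by multivariate quantiles or expectiles let the level run through its whole range. We show that, in dimension at least two, one level is enough when the direction and the scale matrix vary. The expectiles at any fixed level in $(0,1)$ determine every integrable distribution that is not carried by a line, and they also determine the level. Convergence to such a distribution in Wasserstein distance of order one is equivalent to convergence of these expectiles. This yields a scoring rule, strictly proper at such distributions, that uses the expectile loss at one level only. Scale matrices with condition number above any given bound suffice for the characterization, whereas those below the bound fail whenever the distribution has a positive continuous density. Geometric quantiles at one level determine, without moment assumptions, every distribution whose atoms all have mass smaller than that level, and this threshold is sharp.

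*Some key words*: Characterization of distributions; Cramér–Wold theorem; Geometric quantiles; Multivariate expectiles; Scoring rules; Unique continuation.

## 1. INTRODUCTION

A risk measure is usually reported and backtested at a single level. Among risk measures, the expectiles of Newey and Powell (1987) stand out by being both coherent and elicitable (Ziegel, 2016). Herrmann et al. (2018) extended them to random vectors, on the model of the geometric quantiles of Chaudhuri (1996); see also Konen and Paindaveine (2022). A geometric expectile is a point indexed by a level $\rho$ and a direction $\nu$.

Arbel et al. (2023) turned the underlying loss into a likelihood, the multivariate expectile-based distribution (MED). To do so they introduced a third index, a scale matrix $\Sigma$, and showed that the location parameter of the MED is the resulting expectile $\mathbf e_{\rho,\nu,\Sigma}$. A change of metric of this kind also underlies the transformation–retransformation quantiles of Chakraborty (2001). In dimension one, $\Sigma$ has no effect on the expectile. In higher dimension it does, which raises the question of what it reveals about the distribution.

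Whether a family of multivariate quantiles determines the distribution is one of the basic tests of its adequacy. The answer is positive for geometric quantiles (Koltchinskii, 1997), for which Konen (2022) gave an inversion formula. It is positive for zonoid regions (Koshevoy and Mosler, 1997) and for halfspace expectile regions (Daouia and Paindaveine, 2019; Cascos and Ochoa, 2021), and negative for halfspace depth regions (Nagy, 2021). All these positive results use every level, up to the most extreme ones. To our knowledge, no characterization of this generality is available at a single level.

### 1·1. *Our contribution*

We prove that the scale matrix can replace the level altogether (Section 2). In dimension $d\geq2$, for any fixed $\rho\in(0,1)$, the map $(\nu,\Sigma)\mapsto\mathbf e_{\rho,\nu,\Sigma}(X)$ determines both $\rho$ and the law of $X$, provided that $X$ is integrable and not carried by a line. No density or smoothness is assumed, so that empirical measures are covered.

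It is enough to use the matrices whose condition number exceeds a prescribed bound. The matrices below that bound never determine a law with a positive continuous density. For laws carried by a line, we show that at most two real parameters remain undetermined, and we leave uniqueness open in that case.

We then strengthen the characterization into a continuity theorem for the Wasserstein distance, and deduce a strictly proper scoring rule (Section 3). Last, we prove a single-level characterization for geometric quantiles, under a sharp condition on the atoms (Section 4). The proofs are collected in the Appendix.

### 1·2. *Notations*

Throughout, $d\geq2$. The canonical basis of $\mathbb R^d$ is $(u_1,\dots,u_d)$ and the unit sphere is $\mathcal S^{d-1}$. For a symmetric positive definite matrix $M$, we write $\langle x,y\rangle_M=\langle x,My\rangle$ and $\|\cdot\|_M$ for the associated norm. The ratio of the largest to the smallest eigenvalue of $M$ is $\operatorname{cond}(M)$. A pair $(\nu,\Sigma)$ always consists of a symmetric positive definite $\Sigma$ and a vector with $\|\nu\|_{\Sigma^{-1}}=1$. A random vector is *carried by a line* if it belongs almost surely to some affine line. The Wasserstein distance of order one is denoted by $\mathcal W_1$.

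## 2. CHARACTERIZATION BY A SINGLE LEVEL

For $\rho\in[0,1)$, let
$$\Lambda_{\rho,\nu,\Sigma}(y)=\|y\|_{\Sigma^{-1}}\big(\|y\|_{\Sigma^{-1}}+\rho\langle y,\nu\rangle_{\Sigma^{-1}}\big).$$
Following Arbel et al. (2023), the geometric expectile of an integrable random vector $X$ is
$$\mathbf e_{\rho,\nu,\Sigma}(X)=\operatorname*{arg\,min}_{x\in\mathbb R^d}E\{\Lambda_{\rho,\nu,\Sigma}(X-x)-\Lambda_{\rho,\nu,\Sigma}(X)\}.$$
When $\nu=u_1$ and $\Sigma=I_d$, we write $\Lambda_\rho$ and $\mathbf e_\rho$. Thus $\mathbf e_\rho(X)$ is the unique root $e$ of
$$E\,\nabla\Lambda_\rho(X-e)=0.\tag{1}$$
Every pair can be written as $\nu=A^{-1}u_1$, $\Sigma^{-1}=A^\top A$ with $A$ invertible. Then $\Lambda_{\rho,\nu,\Sigma}(y)=\Lambda_\rho(Ay)$, and therefore
$$\mathbf e_{\rho,\nu,\Sigma}(X)=A^{-1}\mathbf e_\rho(AX).\tag{2}$$

THEOREM 1 (SINGLE-LEVEL CHARACTERIZATION). *Let $X$ and $\tilde X$ be integrable random vectors in $\mathbb R^d$, where $X$ is not carried by a line. Let $\rho,\tilde\rho\in(0,1)$ and $\kappa\geq1$. If*
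$$\mathbf e_{\rho,\nu,\Sigma}(X)=\mathbf e_{\tilde\rho,\nu,\Sigma}(\tilde X)$$
*for all pairs $(\nu,\Sigma)$ with $\operatorname{cond}(\Sigma)\geq\kappa$, then $\rho=\tilde\rho$, and $X$ and $\tilde X$ have the same law.*

By (2), this is a theorem of Cramér–Wold type, in which only one location parameter of each linear image is observed. It fails for $\rho=0$, where every expectile is the mean, and in dimension one, where a level provides only two numbers.

The proof reduces to the plane. There, the metrics for which a given point $x$ is an expectile form a curve. Along this curve, the expected distance from $X$ to $x$ satisfies a linear differential equation. If the mean and one initial value are known, unique continuation for an elliptic equation recovers the expected distance from $X$ to every line through $x$.

The main difficulty is that neither the mean nor the initial value is observed. We obtain both from the symmetry of the Hessian of the loss, at a point whose existence follows from a topological argument. The use of this symmetry is inspired by the second-order form of Osband's principle in Fissler and Ziegel (2016). A transport inequality then carries the conclusion from one point $x$ to all the others.

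Unbounded condition numbers cannot be dispensed with.

PROPOSITION 1 (BOUNDED CONDITION NUMBERS). *Let $X$ be integrable with a positive continuous density, and let $\rho\in(0,1)$ and $\kappa\geq1$. There is an integrable $\tilde X$, with a different law, such that*
$$\mathbf e_{\rho',\nu,\Sigma}(\tilde X)=\mathbf e_{\rho',\nu,\Sigma}(X)\quad\text{whenever }\rho'\in[0,\rho]\text{ and }\operatorname{cond}(\Sigma)\leq\kappa.$$
*Moreover, all one-dimensional projections of $X$ and $\tilde X$ have the same univariate expectiles of order $(1+\rho')/2$, for all $\rho'\in[0,\rho]$.*

This applies in particular to every MED. The construction is the classical one for the interior Radon problem (Natterer, 1986, Ch. VI).

For the laws excluded from Theorem 1, we have the following partial result.

PROPOSITION 2 (LAWS ON A LINE). *Let $X$ be integrable and carried by a line, and let $\rho\in(0,1)$. The integrable laws that share all the expectiles of level $\rho$ with $X$ are carried by the same line, and form a convex set of dimension at most two.*

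We do not know whether this set can contain more than one law.

## 3. CONVERGENCE AND BACKTESTING

Expectiles at a single level also control convergence, including that of first moments. No uniform integrability is assumed in the next result.

THEOREM 2 (CONTINUITY THEOREM). *Let $\rho\in(0,1)$ and let $X,X_1,X_2,\dots$ be integrable random vectors, where $X$ is not carried by a line. Then $\mathcal W_1(X_n,X)\to0$ if and only if $\mathbf e_{\rho,\nu,\Sigma}(X_n)\to\mathbf e_{\rho,\nu,\Sigma}(X)$ for every pair $(\nu,\Sigma)$.*

Let $\gamma$ be the law of a $d\times d$ matrix with independent standard Gaussian entries. Given an integrable forecast distribution $Q$, a vector $\tilde X\sim Q$ and an observation $z$, define the score
$$S_\rho(Q,z)=\int\big\{\Lambda_\rho\big(Az-\mathbf e_\rho(A\tilde X)\big)-\Lambda_\rho(Az)\big\}\,\gamma(\mathrm dA).$$
Up to a term free of $Q$, the integrand is minus twice the log-density at $z$ of a MED located at the forecast expectile.

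COROLLARY 1 (SINGLE-LEVEL BACKTESTING). *Let $\rho\in(0,1)$ and let $X\sim P$ be integrable and not carried by a line. For integrable $Q$, put $R(Q)=E\{S_\rho(Q,X)-S_\rho(P,X)\}$. Then:*

*(i) $R(Q)\geq0$, with equality if and only if $Q=P$;*

*(ii) $R(Q_n)\to0$ if and only if $\mathcal W_1(Q_n,P)\to0$.*

The expected score thus detects every error in the forecast, including errors far in the tails, even when $\rho$ is small. By Proposition 1, this cannot be achieved with the univariate expectiles of all portfolios $\langle\theta,X\rangle$ at a fixed level.

## 4. GEOMETRIC QUANTILES

A geometric quantile of $X$ with indices $(\rho,\nu,\Sigma)$ is a minimizer of
$$x\mapsto E\big(\|X-x\|_{\Sigma^{-1}}-\|X\|_{\Sigma^{-1}}\big)-\rho\langle x,\nu\rangle_{\Sigma^{-1}}.$$
Here the obstruction to a characterization comes from atoms, and laws carried by a line need no separate treatment.

THEOREM 3 (SINGLE-LEVEL CHARACTERIZATION BY QUANTILES). *Let $\rho\in(0,1)$ and $\kappa\geq1$.*

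*(i) Let $X$ and $\tilde X$ be random vectors such that $\operatorname{pr}(X=x)<\rho$ for all $x$. If they have a common geometric quantile with indices $(\rho,\nu,\Sigma)$ for every pair with $\operatorname{cond}(\Sigma)\geq\kappa$, then they have the same law.*

*(ii) The statement is false if atoms of mass $\rho$ are allowed.*

## A. APPENDIX: PROOFS

### A·1. *Proof of main results*

#### *Proof of results from Section 2*

For a random variable $W\geq0$ with $EW=1$, let $\mathbf e_\rho(Z;W)$ be the unique root $e$ of $E\nabla\Lambda_\rho(Z-eW)=0$; see Lemma A1. The weight $W$ accounts for mass escaping to infinity in the proof of Theorem 2. For Theorem 1, one takes $W=1$.

PROPOSITION A1. *Let $X$ be integrable and not carried by a line. Let $(W,\tilde X)$ be integrable, with $W\geq0$ and $EW=1$. Let $\rho,\tilde\rho\in(0,1)$ and $\kappa\geq1$. If $\mathbf e_\rho(AX)=\mathbf e_{\tilde\rho}(A\tilde X;W)$ for all invertible $A$ with $\operatorname{cond}(A^\top A)\geq\kappa$, then*
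$$\rho\,E|\langle\theta,X\rangle-t|=\tilde\rho\,E|\langle\theta,\tilde X\rangle-tW|\qquad(\theta\in\mathbb R^d,\ t\in\mathbb R).\tag{A1}$$

*Proof.* We first reduce to the plane. By Lemma A1(ii), the hypothesis extends to all singular matrices. Let $d\geq3$ and let $\Pi$ be a $2\times d$ matrix. Padding a planar vector with zeros pads its expectile with zeros, so $\Pi X$ and $(W,\Pi\tilde X)$ satisfy the hypothesis on expectiles in dimension two. For a dense set of matrices $\Pi$, the vector $\Pi X$ is not carried by a line. The planar result then gives (A1) for a dense set of $\theta$, and hence for all $\theta$. From now on, $d=2$.

*Step 1: algebraic identities.* Write $y=r(c,s)^\top$, with $r=\|y\|$. For $y\neq0$,
$$\nabla\Lambda_\rho(y)=2y+\rho r\begin{pmatrix}1+c^2\\cs\end{pmatrix},\qquad\nabla^2\Lambda_\rho(y)=2I_2+\rho\begin{pmatrix}3c-c^3&s^3\\s^3&c^3\end{pmatrix}.\tag{A2}$$
Let $y$ be an integrable random vector with $E\nabla\Lambda_\rho(y)=0$. For $k=1,2$, put
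$$m_k=Ey_k,\qquad h=\rho Er,\qquad g=2m_1+3h,\qquad G_k=E\{y_k\nabla^2\Lambda_\rho(y)\}.$$
Integrands that are homogeneous of degree one are set to zero at the origin. The equation $E\nabla\Lambda_\rho(y)=0$ reads $2m_1=-\rho E\{r(1+c^2)\}$ and $2m_2=-\rho E(rcs)$. Hence $-2m_1\geq h$, and
$$\rho E\Big(\frac{yy^\top}{r}\Big)=\begin{pmatrix}-2m_1-h&-2m_2\\-2m_2&2m_1+2h\end{pmatrix},\qquad\operatorname{tr}G_1=-g,\qquad\operatorname{tr}G_2=-2m_2.\tag{A3}$$
Substituting the expression of $2m_1$ in $G_1$ gives, for $z\in\mathbb R^2$,
$$-z^\top G_1z=\rho E\big[r\{s^2(sz_1-cz_2)^2+z_2^2\}\big].\tag{A4}$$

Suppose that $y_2$ is not almost surely zero. Then $G_1$ is negative definite, $g>0$ and $m_1<0$. Euler's identity $\nabla^2\Lambda_\rho(y)y=\nabla\Lambda_\rho(y)$ gives $G_1u_1+G_2u_2=0$. Therefore
$$B:=-G_1^{-1}G_2=\begin{pmatrix}b_1&1\\b_2&0\end{pmatrix}$$
for some reals $b_1,b_2$. Since $B$ is not a multiple of $I_2$, the matrices $G_1$ and $G_2$ are linearly independent. From $B^2=b_1B+b_2I_2$ we get $G_2G_1^{-1}G_2=-b_1G_2+b_2G_1$. The left-hand side has negative trace, so
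$$b_2g>2b_1m_2.\tag{A5}$$

*Step 2: the matrices that share an expectile.* For $x\in\mathbb R^2$ and $\det A>0$, set
$$y=A(X-x),\quad\tilde y=A(\tilde X-xW),\quad\Psi(x,A)=E\nabla\Lambda_\rho(y),\quad\tilde\Psi(x,A)=E\nabla\Lambda_{\tilde\rho}(\tilde y).$$
A tilde marks the quantities built from $\tilde y$ and $\tilde\rho$. The set $\mathcal M=\{\Psi=0\}$ is the graph of the locally Lipschitz map $x(A)=A^{-1}\mathbf e_\rho(AX)$. All of Step 1 applies to $y$ on $\mathcal M$, because $X$ is not carried by a line through $x$. If $A_1,A_2$ are the rows of $A$, the inequality $-2m_1\geq h$ implies
$$A_1(x-EX)\geq\frac\rho2\inf_{t\in\mathbb R}E|A_2X-t|\qquad\text{on }\mathcal M.\tag{A6}$$

Fix $x$. The functions $\Psi,\tilde\Psi,h,\tilde h$ are real analytic in $A$. Indeed, in a small complex neighbourhood of an invertible real matrix, the real part of $z^\top A^\top Az$ exceeds a positive multiple of $\|z\|^2$ for all real $z$. The integrands therefore extend holomorphically, with integrable bounds.

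Under a variation $\dot A=VA$, where $V$ has columns $v_1,v_2$, we have $\dot\Psi=G_1v_1+G_2v_2$. On $\mathcal M$ this differential is onto, and it vanishes for $V=I_2$ and $V=B$. Thus $\mathcal M_x=\{A:(x,A)\in\mathcal M\}$, if nonempty, is an analytic surface whose tangent plane is spanned by $A$ and $BA$.

Call the connected components of $\mathcal M_x$ *sheets*. Each sheet is invariant under positive scalings, and its slice $\{\det A=1\}$ is closed. Let $D$ denote differentiation along the vector field $BA$. Then $Dy=By$, and (A3) gives
$$\begin{aligned}Dm_1&=b_1m_1+m_2,&Dh&=-b_1(2m_1+h)-2(1+b_2)m_2,\\Dm_2&=b_2m_1,&Dg&=-b_1(2m_1+g)-(4+6b_2)m_2.\end{aligned}\tag{A7}$$
We need two properties of sheets.

(a) *Every sheet contains a point at which $b_2>0$ and $b_2g+2b_1m_2>0$.* The map $A\mapsto E\|A(X-x)\|$ is a norm, so $|m_1|$ is bounded below by a positive multiple of $\|A\|$. The scale-invariant function $\det A/m_1^2$ therefore attains its maximum on the sheet. By (A7), its logarithmic derivative along $BA$ is $-b_1-2m_2/m_1$. At the maximum, $b_1m_2=-2m_2^2/m_1\geq0$, and (A5) gives the claim.

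(b) *The condition number is unbounded on every sheet.* Since $m_1<0$, we have $EX\neq x$. Choose $z$ not parallel to $EX-x$. Then
$$D\{(Az)_1/m_1\}=\det A\,\det(EX-x,z)/m_1^2\neq0.$$
The scale-invariant function $(Az)_1/m_1$ thus has no maximum on the sheet. The slice $\{\det A=1\}$ is therefore not compact, hence unbounded, which proves (b).

By (b) and the hypothesis, $\tilde\Psi(x,\cdot)$ vanishes on a nonempty open part of every sheet. By analyticity, $\tilde\Psi=0$ on all of $\mathcal M$. Consequently, the quantities with a tilde satisfy (A3), and they satisfy (A7) with the *same* coefficients $b_1,b_2$.

*Step 3: comparison of the derivatives.* Let $\mathcal A$ be the countable set of points $x$ such that $\operatorname{pr}(X=x)>0$ or $\operatorname{pr}(W>0,\tilde X=xW)>0$. For $x\notin\mathcal A$, put
$$G_0=E\nabla^2\Lambda_\rho(y),\qquad\tilde G_0=E\{W\nabla^2\Lambda_{\tilde\rho}(\tilde y)\}.$$
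By Lemma A1(i), the eigenvalues of $G_0$ lie in $[2(1-\rho),2(1+\rho)]$. By dominated convergence, $G_0$ is continuous on $\{x\notin\mathcal A\}$, while $G_1,G_2$ are continuous everywhere. For the same reason, $\Psi,\tilde\Psi,h,\tilde h$ are differentiable in $(x,A)$ wherever $x\notin\mathcal A$. With $v_0=-A\dot x$,
$$\dot\Psi=\sum_{k=0}^2G_kv_k,\qquad\dot{\tilde\Psi}=\sum_{k=0}^2\tilde G_kv_k.$$
Expanding $\Psi(x(A),A)=0$ shows that the locally Lipschitz map $x(A)$ is differentiable at such a point, with $v_0=-G_0^{-1}(G_1v_1+G_2v_2)$. Expanding $\tilde\Psi(x(A),A)=0$ then gives, with $L=\tilde G_0G_0^{-1}$,
$$\tilde G_k=LG_k\quad(k=0,1,2),\qquad\text{for }(x,A)\in\mathcal M,\ x\notin\mathcal A.\tag{A8}$$

Call $(x,A)\in\mathcal M$ *regular* if $x\notin\mathcal A$ and $G_0,G_1,G_2$ are linearly independent. These matrices then span the symmetric matrices. By (A8), $LS$ is symmetric for every symmetric $S$, which forces $L$ to be a multiple of $I_2$.

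*Step 4: a regular point exists.* Every $A$ with positive determinant has a unique factorization
$$A=\tau R\,U(\alpha,\beta),\qquad U(\alpha,\beta)=\begin{pmatrix}1&-\alpha\\0&\beta\end{pmatrix},\tag{A9}$$
with $\tau>0$, $R$ a rotation and $\beta>0$. For fixed $x$, the image of $\mathcal M_x$ in the half-plane of $(\alpha,\beta)$ is a smooth image of a one-dimensional manifold, and so is Lebesgue null. We can therefore choose $(\alpha_n,\beta_n)\to(0,0)$ such that, with $U_n=U(\alpha_n,\beta_n)$, the loop $R\mapsto x(RU_n)$ avoids $\mathcal A$.

Suppose that no point is regular, and write $X=(\xi_1,\xi_2)$. At each point of the $n$th loop, consider the linear map
$$\ell\mapsto E\{\ell(X)\nabla^2\Lambda_\rho(y)\}$$
on the affine functions $\ell(X)=l_0+l_1\xi_1+l_2\xi_2$. It sends the basis $(1,y_1,y_2)$ to $(G_0,G_1,G_2)$. Since $G_1,G_2$ are independent, its kernel is a line, whose nonzero elements do not vanish at $x$. Select the element with $l_0^2+l_1^2+l_2^2=1$ and $\ell(x)>0$. It depends continuously on $R$.

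We claim that $|l_2|$ is bounded away from zero, uniformly in $R$ and in large $n$. Otherwise, along a subsequence, there are rotations $R_n\to R$ for which the selected functions converge to a nonzero $\ell(X)=l_0+l_1\xi_1$. The corresponding vectors $y^{(n)}$ converge in $L^1$ to
$$y=\xi_1Ru_1-\mathbf e_\rho(\xi_1Ru_1),$$
which satisfies $E\nabla\Lambda_\rho(y)=0$. The Hessian is bounded and $y\mapsto y_k\nabla^2\Lambda_\rho(y)$ is Lipschitz. Hence
$$E\{\ell(X)\nabla^2\Lambda_\rho(y^{(n)})\}\to0,\qquad E\{y_k\nabla^2\Lambda_\rho(y^{(n)})\}\to G_k\quad(k=1,2),$$
where $G_1,G_2$ are the matrices of Step 1 for the limit $y$. We may also assume that $E\nabla^2\Lambda_\rho(y^{(n)})$ converges to a positive definite matrix $G_*$. There are two cases.

If $y_2$ is not almost surely zero, then $G_1,G_2$ are independent, and so are $y_1,y_2$. These two variables then form a basis of the span of $1$ and $\xi_1$. Expanding $\ell(X)$ in this basis gives a nontrivial relation between $G_1$ and $G_2$, a contradiction.

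If $y_2=0$, then $y_1$ is not constant, and $(1,y_1)$ is a basis of that span. We obtain a nontrivial relation between $G_*$ and $G_1$. This is impossible, since by (A4) the matrix $G_1=-\operatorname{diag}(0,h)$ has rank one. The claim follows.

For large $n$, the coefficient $l_2$ thus has a constant sign along the loop. The loop contains the two matrices with rows
$$A_1=\pm(0,\beta_n),\qquad A_2=\mp(1,-\alpha_n).$$
At these matrices, (A6) gives $x_2\to\pm\infty$. Moreover, $|x_1-\alpha_nx_2|\leq\|\mathbf e_\rho(AX)\|$ is bounded, so $x_1=o(|x_2|)$. For large $n$, the sign of $\ell(x)$ is therefore that of $\pm l_2$. This contradicts $\ell(x)>0$ at one of the two matrices. Hence a regular point exists.

*Step 5: the means agree.* We first note that $\mathcal M$ has Lipschitz *local sections*. Let $(x_0,A_0)\in\mathcal M$. The map $(x,v)\mapsto\Psi\{x,(I_2+vu_1^\top)A_0\}$ is locally Lipschitz. Its derivative in $v$ is jointly continuous and equals the invertible matrix $G_1$ at $(x_0,0)$. The implicit function theorem gives a Lipschitz map $A(x)$ near $x_0$, with $A(x_0)=A_0$ and $(x,A(x))\in\mathcal M$. In particular, the range $\Omega$ of $A\mapsto x(A)$ is open. It is also connected.

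Let $(x,A)$ be regular. Nearby points of its sheet are regular too. Taking traces in (A8) shows that $\tilde m_2g=m_2\tilde g$ at these points, and hence on the whole sheet by analyticity. On this sheet, set
$$\lambda=\tilde g/g,\qquad\delta=\tilde m_1-\lambda m_1.$$
Differentiating $\tilde g=\lambda g$ and $\tilde m_2=\lambda m_2$ by means of (A7) gives
$$g\,D\lambda=-2b_1\delta,\qquad m_2\,D\lambda=b_2\delta.$$
Therefore $(b_2g+2b_1m_2)\delta=0$. At the point provided by (a), we get $\delta=0$, so that
$$E\tilde X-x=\lambda(EX-x),\qquad\tilde h=\lambda h.\tag{A10}$$

A local section through the regular point of Step 4 provides regular points above all $x$ in an open disc, apart from those in $\mathcal A$. If $E\tilde X\neq EX$, then (A10) would put all these $x$ on the line through the two means. Hence $E\tilde X=EX$, and $\lambda=1$ in (A10) because $x\neq EX$. We have shown that $\tilde m_k=m_k$ everywhere, and that
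$$F(x,A):=\tilde h-h=\tilde\rho\,E\|A(\tilde X-xW)\|-\rho\,E\|A(X-x)\|$$
vanishes at some point of $\mathcal M$.

*Step 6: if $F(x,A)=0$ for one $A\in\mathcal M_x$, then $F(x,\cdot)$ vanishes identically.* Since the means agree, (A7) gives $DF=-b_1F$. As $F$ is also homogeneous in $A$, it vanishes on the sheet containing $A$. By (A3), on $\mathcal M$,
$$\tilde\rho E(\tilde y\tilde y^\top/\tilde r)-\rho E(yy^\top/r)=F\operatorname{diag}(-1,2).\tag{A11}$$
The derivative of $F$ under any variation $\dot A=VA$ is the trace of $V$ times this matrix. Thus the full differential of $F(x,\cdot)$ vanishes on the sheet.

Put $w(\alpha,\beta)=F\{x,U(\alpha,\beta)\}$, so that $F(x,A)=\tau w(\alpha,\beta)$ in the notation of (A9). Both $w$ and $\nabla w$ vanish on the image of the sheet in the half-plane. This image is connected. It is not a single point, for otherwise $B$ would be a multiple of $I_2$ plus a skew-symmetric matrix, forcing $b_2=-1$ on the sheet, contrary to (a).

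For all reals $p,q$, the function $\{(p-\alpha q)^2+\beta^2q^2\}^{1/2}$ solves the equation of Lemma A2. Differentiating under the expectation shows that $w$ does too. By that lemma, $w=0$.

*Step 7: propagation in $x$.* The set $\Omega_0=\{x\in\Omega:F(x,\cdot)=0\}$ is closed in $\Omega$, and nonempty by Steps 5 and 6. We show that it is open.

At a point of $\mathcal M$, consider the linear map sending a matrix $N$ to the traces and skew-symmetric parts of $NG_1$ and $NG_2$. We claim that it is injective. If $N$ is in its kernel, then $S=NG_1$ and $SB=-NG_2$ are symmetric. The symmetric matrices $S$ for which $SB$ is symmetric form the plane $S_{11}=b_1S_{12}+b_2S_{22}$. This plane contains the independent matrices $G_1,G_2$, so $S$ is a linear combination of them. Hence
$$0=\operatorname{tr}(NS)=\operatorname{tr}(SG_1^{-1}S),$$
and $S=0$ because $G_1$ is negative definite. Thus $N=0$.

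This injective map depends continuously on the point of $\mathcal M$. For $x\notin\mathcal A$, apply it to $N=L-I_2$. By (A8) and (A3), the matrices $NG_1$ and $NG_2$ are symmetric, with traces $-3F$ and $0$. Therefore $\|N\|\leq C|F|$, where $C$ denotes constants that are locally uniform on $\mathcal M$. Taking the trace of $\tilde G_0-G_0=NG_0$ and using (A2), we get
$$|\tilde\rho E(W\tilde c)-\rho E(c)|\leq C|F|.\tag{A12}$$

Let $A(x)$ be a local section, and let $x(t)$ be an integral curve of the nonvanishing Lipschitz vector field $A(x)^{-1}u_1$. The curve meets $\mathcal A$ at only countably many times. Along it, $v_0=-u_1$, and $V=\dot AA^{-1}$ is locally bounded. For almost every $t$, (A11) gives
$$\frac{\mathrm d}{\mathrm dt}F=F\operatorname{tr}\{V\operatorname{diag}(-1,2)\}-\{\tilde\rho E(W\tilde c)-\rho E(c)\}.$$
By (A12), this derivative is at most $C|F|$ in absolute value. Since $F$ is locally Lipschitz along the curve, Gronwall's lemma and Step 6 show that a curve that meets $\Omega_0$ is contained in $\Omega_0$.

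Let $x_0\in\Omega_0$. The vector $A^{-1}u_1$ spans the kernel of the row $A_2$, and $DA_2=b_2A_1$. By (a), its direction is not constant on $\mathcal M_{x_0}$. We can therefore choose two local sections whose vector fields are transversal at $x_0$. The integral curve of the first field through $x_0$ lies in $\Omega_0$. Every integral curve of the second field that starts close enough to $x_0$ crosses it, and so lies in $\Omega_0$ as well. Thus $\Omega_0$ is open, and $\Omega_0=\Omega$ by connectedness.

Finally, let $\theta\neq0$. Apply (A6) with $A_1=\pm\varepsilon\theta^\top$ and $A_2$ a unit row orthogonal to it, chosen so that $\det A>0$. As $\varepsilon\to0$, we see that $\langle\theta,x\rangle$ is unbounded above and below on the connected set $\Omega$. For each $t$, there is thus $x\in\Omega$ with $\langle\theta,x\rangle=t$. Letting $A\to u_1\theta^\top$ in $F(x,A)=0$ gives (A1). The case $\theta=0$ follows by continuity. □

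*Proof of Theorem 1.* By (2), Proposition A1 applies with $W=1$. Taking $\theta=0$ in (A1) gives $\rho=\tilde\rho$. The right derivative of $t\mapsto E|\langle\theta,X\rangle-t|$ is $2\operatorname{pr}(\langle\theta,X\rangle\leq t)-1$. Hence all one-dimensional projections of $X$ and $\tilde X$ have the same law, and the Cramér–Wold theorem concludes the proof. □

*Proof of Proposition 1.* By (2) and Lemma A1(ii), the geometric expectiles of $X$ in the statement have norm at most
$$K=\kappa^{1/2}\,\frac{1+\rho}{1-\rho}\,E\|X\|.$$
The same bound holds for the univariate expectiles of $\langle\theta,X\rangle$ when $\|\theta\|=1$. Let $k$ be a nonzero smooth function with compact support in $(K,2K)$, and put $f(t)=k''(|t|)$. Then
$$\int f(t)\,\mathrm dt=\int tf(t)\,\mathrm dt=0,\qquad\int|t-t_0|f(t)\,\mathrm dt=0\quad(|t_0|\leq K).\tag{A13}$$
Since $f$ is even, $\omega\mapsto\hat f(\|\omega\|)$ is a Schwartz function that extends to an entire function of exponential type. By the Paley–Wiener theorem, it is the Fourier transform of a smooth, compactly supported, radial function $\varphi\neq0$. Every one-dimensional marginal of $\varphi$ along a unit vector equals $f$. Let $\tilde X$ have the density of $X$ plus $\varepsilon\varphi$, with $\varepsilon>0$ small.

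Now $\nabla\Lambda_{\rho'}(y)=2y+\rho'\nabla^2(\|y\|^3/3)u_1$, and $\|y\|^3$ is a multiple of $\int_{\mathcal S^{d-1}}|\langle\theta,y\rangle|^3\mathrm d\theta$. Hence, for a constant $C_d$,
$$\nabla\Lambda_{\rho'}(y)=2y+\rho'C_d\int_{\mathcal S^{d-1}}|\langle\theta,y\rangle|\,\theta_1\theta\,\mathrm d\theta.$$
By (A13), $\int\nabla\Lambda_{\rho'}\{A(z-x)\}\varphi(z)\,\mathrm dz=0$ for all $A$ whenever $\|x\|\leq K$. The expectiles of $X$ therefore solve the estimating equations of $\tilde X$. The univariate expectile of order $(1+\rho')/2$ of a variable $T$ solves $E(T-t)+\rho'E|T-t|=0$, so (A13) also gives the last assertion. □

*Proof of Proposition 2.* The set is convex because (1) is linear in the law. Let $\tilde X$ belong to it. By (2) and continuity, $\mathbf e_\rho(A\tilde X)=\mathbf e_\rho(AX)$ for all matrices $A$. If $\langle\theta,X\rangle=t$ almost surely, then $\mathbf e_\rho(\pm\langle\theta,\tilde X\rangle u_1)=\pm tu_1$, and Lemma A1(iii) gives $\langle\theta,\tilde X\rangle=t$ almost surely. So all members are carried by the same line, and the set is a singleton if it contains a point mass.

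Otherwise, after a translation and a projection, we may assume that $d=2$ and that the line is the first axis. By (A6), there is $(x,A)\in\mathcal M$ with $x_2\neq0$. Consider the affine map that sends the law of $\tilde X=(\tilde T,0)$ to
$$\big(E\tilde T,\ E\|A(\tilde X-x)\|\big)\in\mathbb R^2.$$
For a fixed $x$, Steps 1, 2 and 6 above require only equal expectiles, equal means, and that the first law is not carried by a line through $x$. Two members with the same image therefore satisfy $F(x,\cdot)=0$. Passing to matrices of rank one shows that they have the same function $t\mapsto E|\tilde T-t|$, so they coincide. The affine map is thus injective, which proves the bound on the dimension. □

#### *Proof of results from Section 3*

*Proof of Theorem 2.* Convergence in $\mathcal W_1$ implies convergence of the expectiles, by (2) and Lemma A1(ii).

Conversely, suppose that $\mathbf e_\rho(AX_n)\to\mathbf e_\rho(AX)$ for all invertible $A$. Taking $A=\pm I_d$ and using Lemma A1(iii) shows that $E\|X_n\|$ is bounded. Define finite measures $\mu_n$ on $\mathcal S^d$ by $\int f\,\mathrm d\mu_n=Ef(1,X_n)$, for continuous $f$ on $\mathbb R^{1+d}$ that are positively homogeneous of degree one. Their masses are bounded and at least one.

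Every subsequence has a further subsequence along which $\mu_n$ converges weakly to a measure $\mu$, of mass $M\geq1$. Let $(W,\tilde X)=M\zeta$, where $\zeta\sim\mu/M$. Along this subsequence,
$$Ef(1,X_n)\to Ef(W,\tilde X)$$
for all such $f$. In particular $EW=1$, and $W\geq0$ because all $\mu_n$ are carried by a closed hemisphere. Since $\nabla\Lambda_\rho$ is Lipschitz and homogeneous of degree one,
$$E\nabla\Lambda_\rho\{A\tilde X-\mathbf e_\rho(AX)W\}=\lim E\nabla\Lambda_\rho\{AX_n-\mathbf e_\rho(AX_n)\}=0.$$
Proposition A1 applies with $\tilde\rho=\rho$. As the subsequence was arbitrary, it follows that
$$E|\langle\theta,X_n\rangle-t|\to E|\langle\theta,X\rangle-t|\qquad(\theta\in\mathbb R^d,\ t\in\mathbb R).$$
These functions are convex in $t$, so their right derivatives converge wherever the limit is differentiable. All projections thus converge in law, and so does $X_n$. Taking $\theta=u_j$ and $t=0$ gives uniform integrability of each coordinate. Hence $\mathcal W_1(X_n,X)\to0$. □

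*Proof of Corollary 1.* By Lemma A1, the integrand of $S_\rho(Q,z)$ is bounded by a constant times $\|A\|^2(1+\|z\|)$, so Fubini's theorem applies. By (1) and Lemma A1(i),
$$(1-\rho)\Delta\leq R(Q)\leq(1+\rho)\Delta,\qquad\Delta=\int\|\mathbf e_\rho(A\tilde X)-\mathbf e_\rho(AX)\|^2\,\gamma(\mathrm dA).$$
The integrand of $\Delta$ is continuous, so (i) follows from Theorem 1. By Lemma A1(ii), $\Delta$ is at most a constant times $\mathcal W_1(Q,P)^2$, which gives one implication in (ii).

Suppose that $R(Q_n)\to0$, and let $X_n\sim Q_n$. Every subsequence has a further subsequence along which $\mathbf e_\rho(AX_n)\to\mathbf e_\rho(AX)$ for almost every $A$. Choose an invertible $A$ such that this holds at both $A$ and $-A$. Lemma A1(iii) then bounds $E\|X_n\|$. The maps $A\mapsto\mathbf e_\rho(AX_n)$ are therefore uniformly Lipschitz, so they converge everywhere, and Theorem 2 applies. □

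#### *Proof of results from Section 4*

*Proof of Theorem 3.* (i) Let $X^*$ be an independent copy of $X$. By Fubini's theorem, for almost every $\theta$,
$$\operatorname{pr}\big(X\neq X^*,\ \langle\theta,X\rangle=\langle\theta,X^*\rangle\big)=0.$$
Fix such a nonzero $\theta$, and put $T=\langle\theta,X\rangle$ and $\tilde T=\langle\theta,\tilde X\rangle$. Every atom of $T$ comes from a single atom of $X$, so $p:=\max_t\operatorname{pr}(T=t)<\rho$. Let $\phi\in(0,\pi)$ satisfy $\rho\sin\phi>p$, and put $u=\rho(u_1\cos\phi+u_2\sin\phi)$.

Choose invertible matrices $A_n\to u_1\theta^\top$. Their condition numbers tend to infinity. For large $n$, the hypothesis thus provides a common minimizer $q_n$ of
$$q\mapsto E(\|A_nX-q\|-\|A_nX\|)-\langle q,u\rangle$$
and of its analogue for $\tilde X$. By bounded convergence, these convex functions converge pointwise, hence locally uniformly, to
$$H(q)=E(\|Tu_1-q\|-|T|)-\langle q,u\rangle$$
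and to its analogue $\tilde H$. Both limits are coercive since $\rho<1$. The sequence $q_n$ is therefore bounded, and any cluster point $q$ minimizes both $H$ and $\tilde H$.

At a point $\alpha u_1$, the one-sided derivative of $H$ in the direction $u_2$ is $\operatorname{pr}(T=\alpha)-\rho\sin\phi<0$. So $q$ is off the first axis, where both functions are differentiable. The equation $\nabla H(q)=0$ gives $q=\alpha u_1+\beta u_2$ with $\beta>0$. Define
$$w_T(\alpha,\beta)=E\big[\{(T-\alpha)^2+\beta^2\}^{1/2}-|T|\big].$$
At the point just found, $\nabla w_T=\nabla w_{\tilde T}=\rho(\cos\phi,\sin\phi)$. Distinct values of $\phi$ give distinct points, so $w_T-w_{\tilde T}$ has uncountably many critical points. It solves the equation of Lemma A2, and is therefore constant. Letting $\beta\to0$ and taking right derivatives in $\alpha$ shows that $T$ and $\tilde T$ have the same law. This holds for almost every $\theta$, so the characteristic functions of $X$ and $\tilde X$ coincide.

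(ii) Let $X\sim\rho\delta_0+(1-\rho)P_1$, where $P_1$ is any absolutely continuous law symmetric about the origin. For $Z\sim P_1$ and $x\neq0$, symmetry and the triangle inequality give $E(\|Z-x\|_{\Sigma^{-1}}-\|Z\|_{\Sigma^{-1}})>0$. The objective function therefore exceeds
$$\rho\|x\|_{\Sigma^{-1}}-\rho\langle x,\nu\rangle_{\Sigma^{-1}}\geq0$$
at every $x\neq0$, and it vanishes at the origin. All quantiles of level $\rho$ equal zero, whatever the choice of $P_1$. □

### A·2. *Auxiliary results*

LEMMA A1. *Let $\rho\in[0,1)$, let $Z,Z^*$ be integrable random vectors, and let $W\geq0$ with $EW=1$.*

*(i) The gradient $\nabla\Lambda_\rho$ is continuous. Away from the origin, the eigenvalues of $\nabla^2\Lambda_\rho$ lie in $[2(1-\rho),2(1+\rho)]$.*

*(ii) The equation $E\nabla\Lambda_\rho(Z-eW)=0$ has a unique root $\mathbf e_\rho(Z;W)$, and*
$$\|\mathbf e_\rho(Z;W)-\mathbf e_\rho(Z^*;W)\|\leq\frac{1+\rho}{1-\rho}\,E\|Z-Z^*\|.$$

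*(iii) One has $\rho\,E\|Z-\mathbf e_\rho(Z)\|\leq2\langle\mathbf e_\rho(Z)+\mathbf e_\rho(-Z),u_1\rangle$.*

*Proof.* (i) Continuity at the origin follows from homogeneity. Let $O$ be the Hessian of $y\mapsto y_1\|y\|$, so that $\nabla^2\Lambda_\rho=2I_d+\rho O$. On a plane containing $u_1$ and $y$, the matrix $O$ is the one in (A2), and on the orthogonal complement it is $c$ times the identity. On the plane, $2I_2\pm O$ has trace $4\pm3c>0$ and determinant $3(1\pm c)^2\geq0$. Hence $\|O\|\leq2$.

(ii) By (i), the continuous map $\Phi(e)=-E\nabla\Lambda_\rho(Z-eW)$ satisfies
$$\langle\Phi(e)-\Phi(e^*),e-e^*\rangle\geq2(1-\rho)\|e-e^*\|^2.$$
It is therefore a bijection, whose inverse has Lipschitz constant at most $1/\{2(1-\rho)\}$. Replacing $Z$ by $Z^*$ changes $\Phi$ by at most $2(1+\rho)E\|Z-Z^*\|$.

(iii) The first coordinate of (1) gives $2\langle\mathbf e_\rho(Z)-EZ,u_1\rangle\geq\rho E\|Z-\mathbf e_\rho(Z)\|$. Add the same inequality for $-Z$. □

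The equation in the next lemma belongs to generalized axially symmetric potential theory (Weinstein, 1953). The conclusion is a classical property of planar elliptic equations (Hartman and Wintner, 1953), and we include its short proof.

LEMMA A2. *Let $w$ be a twice continuously differentiable solution of*
$$w_{\alpha\alpha}+w_{\beta\beta}=w_\beta/\beta$$
*on the half-plane $\beta>0$. Either $w$ is constant or all its critical points are isolated.*

*Proof.* The equation is elliptic with analytic coefficients, so $w$ is analytic. Suppose that $w$ is not constant, and let $z_0$ be a critical point. The first nonzero term in the Taylor expansion of $w(z_0+z)-w(z_0)$ is a homogeneous polynomial $P$ of degree $n\geq2$. Since $w_\beta/\beta=O(\|z\|^{n-1})$, comparing terms of degree $n-2$ shows that $P$ is harmonic. Identifying $z$ with a complex number, we get $P(z)=\operatorname{Re}(az^n)$ with $a\neq0$. Hence
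$$\|\nabla w(z_0+z)\|=n|a|\,\|z\|^{n-1}+O(\|z\|^n),$$
which is positive for small $z\neq0$. □
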